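# On Neyman Orthogonality and Wald Inference for Tame and Convex Non-Smooth Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth estimating functions, Neyman orthogonality is equivalent to pathwise differentiability, and at a kink of the target no Wald interval of root-$n$ length is uniformly exact. We show that orthogonality survives such kinks and confines this failure to boundedly many scales of the sample size. We study targets $g(\theta(P))$, where $g$ is Lipschitz and $\theta(P)$ has debiased scores and a root-$n$ estimator. When $g$ and the derivative assigned to it are tame (for example, semialgebraic), Neyman orthogonality is equivalent to differentiability almost everywhere along every path, and to asymptotic normality of a sequential one-step estimator at every distribution. It is also equivalent to a uniform guarantee. For each $\varepsilon$, the normal approximation is accurate to within $\varepsilon$ on all but $N(\varepsilon)$ of the ranges $4^k\le n<4^{k+1}$, and $N(\varepsilon)$ does not depend on the distribution. The Clarke subdifferential always qualifies, and the same guarantee holds for convex Lipschitz $g$ on a separable Banach space. In the tame case, with a sub-exponential pilot estimator, confidence sequences over long windows are asymptotically exact uniformly over the model. Every semialgebraic hypothesis about $\theta(P)$, however singular, has a possibly randomized test with a standard normal null limit and root-$n$ separation rate. Finally, we give a Lipschitz $g$ for which no estimator yields valid root-$n$ Wald intervals at every distribution.

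## 1 Introduction

Debiased machine learning (Chernozhukov et al., 2018) rests on estimating functions whose mean is insensitive, to first order, to errors in a nuisance parameter. Chen, Kennedy and Balakrishnan (2026) proved that this property, Neyman orthogonality, is equivalent to pathwise differentiability of the target under regularity conditions. One of their conditions is that the estimating function itself be differentiable, and they leave open what happens for non-smooth functionals. Such targets are common. They include the value of the best of several treatments, intersection bounds, extreme eigenvalues, and distances between distributions.

The classical answer is discouraging. Where the directional derivative of the target is not linear, no estimator is regular or locally asymptotically median unbiased (van der Vaart, 1991; Hirano and Porter, 2012). General methods therefore give up either exactness or uniformity. Projected confidence regions are conservative. The rescaled bootstrap and its relatives (Dümbgen, 1993; Hong and Li, 2018; Fang and Santos, 2019) are exact at each fixed distribution, but such guarantees need not be uniform (Andrews and Guggenberger, 2010). Graham and Rotnitzky (2026) recently showed the same danger for orthogonal moments in ill-posed problems, where Wald intervals can be valid pointwise and undercover along local alternatives.

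We show that, for a large class of targets, orthogonality gives much more than a pointwise guarantee. Let the target be $g(\theta(P))$, where $g$ is Lipschitz and $\theta(P)$ has debiased scores and a root-$n$ estimator. Call $\{n:4^k\le n<4^{k+1}\}$ a *scale*. Suppose that $g$ and the derivative assigned to it are tame. Our main result (Theorem 3) is that the following are equivalent:

- Neyman orthogonality at every parameter value;
- differentiability almost everywhere along every path;
- a normal limit for the sequential one-step estimator at every distribution;
- accuracy of that normal approximation to within $\varepsilon$ at all but $N(\varepsilon)$ scales, **with $N(\varepsilon)$ independent of the distribution**.

Thus the failure identified by Hirano and Porter can occur at an arbitrarily large sample size, but no distribution suffers it for long. The key is an integral bound on the bias of an orthogonal moment that holds uniformly in the true parameter (Theorem 1). The same inferential guarantee holds for convex Lipschitz $g$ in infinite dimensions (Proposition 1 and Theorem 2). It fails for the equal-tailed numerical delta method (Appendix B.2). The estimator uses normal critical values and adds auxiliary noise only when its estimated variance falls below a chosen floor.

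Two consequences follow in the tame case. A long confidence sequence spreads its error over many scales, so a bounded number of bad scales is harmless. With a sub-exponential pilot, such sequences are therefore uniformly asymptotically exact (Theorem 4), although fixed-sample Wald intervals cannot be. Also, a sequential form of Neyman's (1959) $C(\alpha)$ test has a standard normal limit at every point of every semialgebraic null hypothesis (Corollary 1). Proposition 2 shows that Lipschitz continuity alone would not suffice.

Several ingredients are due to others. The estimator is the stabilized one-step estimator of Luedtke and van der Laan (2016, 2018), who developed it for maxima. Related split-sample pivots appear in Kim and Ramdas (2024), and Luedtke and Chambaz (2020) show that policy regret is $o(n^{-1/2})$ at a fixed distribution. In optimization, the orthogonality condition used here is called semismoothness. Bolte, Daniilidis and Lewis (2009) proved it for tame functions. Davis and Drusvyatskiy (2022) proved its equivalence, for semialgebraic maps, with the chain rule along paths of Bolte and Pauwels (2021). Our proof of Theorem 1 follows an extremal curve, as in Kurdyka (1998), and the idea of counting bad scales comes from quantitative stratification (Cheeger and Naber, 2013). To our knowledge, the uniform bound, the guarantees derived from it, and the general equivalence with Wald inference are new.

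## 2 Background

We observe independent $Z_1,Z_2,\dots$ from a distribution $P$ in a model $\mathcal P$. We write $E_t$ and $\operatorname{Var}_t$ for moments conditional on everything before time $t$. The standard normal distribution function is $\Phi$, and $W$ is a standard Brownian motion. All statistics are assumed measurable.

### 2.1 Derivative Fields and Neyman Orthogonality

Let $\Theta$ be a subset of a separable Banach space $\mathbb B$. The inner parameter $\theta=\theta(P)\in\Theta$ satisfies $\theta=E_P[\psi(Z;\eta_P)]$, for a score $\psi$ and a nuisance $\eta_P$ that may be infinite-dimensional. The target is $\beta(P)=g(\theta(P))$, where $g:\Theta\to\mathbb R$ is $L$-Lipschitz.

A *derivative field* $D$ assigns to each $y\in\Theta$ a nonempty set $D(y)$ of linear functionals of norm at most $L$. No relation between $D$ and $g$ is assumed yet. For $\ell\in D(y)$, consider the estimating function
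$$m(z;\beta,y,\ell,\eta)=g(y)+\ell\{\psi(z;\eta)-y\}-\beta .$$
At $\beta=\beta(P)$ and $\eta=\eta_P$ its mean is
$$R(\theta;y,\ell)=g(y)+\ell(\theta-y)-g(\theta),\qquad |R(\theta;y,\ell)|\le 2L\|y-\theta\|. \tag{1}$$
In particular, $m$ is correctly specified at $y=\theta$. For a compact, convex, symmetric $K\subset\mathbb B$, define
$$\omega_\theta(s;K)=\sup\{|R(\theta;y,\ell)|:\ y\in\Theta\cap(\theta+sK),\ \ell\in D(y)\}.$$
This is nondecreasing in $s$. In $\mathbb R^d$ we write $\omega_\theta(s)$ when $K$ is the Euclidean unit ball.

**Definition 1 (Orthogonality).** The pair $(g,D)$ is *Neyman orthogonal* if $\omega_\theta(s;K)=o(s)$ as $s\downarrow0$, for every $\theta\in\Theta$ and every $K$. It is *uniformly orthogonal* if, for every $K$ and $\varepsilon>0$,
$$\sup_{\theta\in\Theta}\#\{j\ge0:\ \omega_\theta(2^{-j};K)>\varepsilon2^{-j}\}<\infty .$$

The first condition is the usual one. The mean of $m$ has zero derivative in the nuisance $y$, here uniformly over compact sets of directions. The second condition implies the first by monotonicity.

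**Definition 2 (Path derivative).** For $\Theta\subset\mathbb R^d$, we call $D$ a *path derivative* of $g$ if, along every absolutely continuous curve $x$ in $\Theta$ and for almost every $u$,
$$(g\circ x)'(u)=\ell\,x'(u)\quad\text{for all }\ell\in D(x(u)).$$

Consider a submodel $P_u$ with scores $s_u$, along which $\theta(P_u)$ is absolutely continuous with derivative $E_{P_u}[\psi s_u]$. Definition 2 then gives $\frac{d}{du}\beta(P_u)=E_{P_u}[m\,s_u]$ for almost every $u$. This is pathwise differentiability almost everywhere on each path.

**Remark 1 (Orthogonality at a kink).** Take $g(y)=|y|$ with its subdifferential. Then $R(0;y,\ell)=0$ for all $y$, so $m$ is orthogonal at a point where $\beta$ has no influence function. This is consistent with the forward theorem of Chen et al. (2026), because $m$ is discontinuous in $y$.

### 2.2 The Sequential One-Step Estimator

From $Z_1,\dots,Z_{t-1}$ we compute a nuisance estimate $\hat\eta_t$, a pilot $\hat\theta_t\in\Theta$, an element $\ell_t\in D(\hat\theta_t)$, and a variance estimate $\hat v_t$. Put $\psi_t=\psi(Z_t;\hat\eta_t)$ and $H_t=\sqrt t(\hat\theta_t-\theta)$.

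**Assumption 1 (Regular inner parameter).** There are $C<\infty$ and $\delta_t\to0$ such that, for all $t$ and all $P\in\mathcal P$:

1. $E_t\|\psi_t-\theta\|^4\le C$ and $E\|E_t\psi_t-\theta\|\le\delta_t/\sqrt t$.
2. $E\|H_t\|^2\le C$, and the laws of $H_t$, over all $t$ and $P$, form a tight family.
3. $0\le\hat v_t\le C$ and $E|\hat v_t-\operatorname{Var}_t(\ell_t\psi_t)|\le\delta_t$.

Condition 1 is the familiar product-rate condition on $\hat\eta_t$. Tightness in condition 2 is automatic in $\mathbb R^d$. Condition 3 can always be arranged by splitting the past. Compute $\hat\eta_t$, $\hat\theta_t$ and $\ell_t$ from the observations with index $u\le t/2$. Let $\hat v_t$ be the sample variance of $\ell_t\psi(Z_u;\hat\eta_t)$ over $t/2<u<t$, truncated at $L^2\sqrt C$. Its error is $O(t^{-1/2})$ by the fourth-moment bound. None of the conditions involves smoothness of $g$ or a margin.

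Fix a floor $\sigma_0>0$ and independent standard normal variables $\xi_t$. Define
$$\hat\sigma_t^2=\max(\hat v_t,\sigma_0^2),\qquad Y_t=g(\hat\theta_t)+\ell_t(\psi_t-\hat\theta_t)+(\hat\sigma_t^2-\hat v_t)^{1/2}\xi_t .$$
No noise is added when $\hat v_t\ge\sigma_0^2$. The estimator, its standard error, and the pivot are
$$\hat\beta_n=\frac{\sum_{t\le n}Y_t/\hat\sigma_t}{\sum_{t\le n}1/\hat\sigma_t},\qquad \hat s_n=\frac{\sqrt n}{\sum_{t\le n}1/\hat\sigma_t},\qquad S_n=\frac{\hat\beta_n-\beta}{\hat s_n}=\frac1{\sqrt n}\sum_{t\le n}\frac{Y_t-\beta}{\hat\sigma_t}.$$
We always have $\sigma_0\le\sqrt n\,\hat s_n\le\bar\sigma:=\max(\sqrt C,\sigma_0)$, so the Wald interval has root-$n$ length.

### 2.3 Validity at Almost All Scales

Let $\mathcal N_k=\{n:4^k\le n<4^{k+1}\}$ and $d_n(P)=\sup_x|P(S_n\le x)-\Phi(x)|$.

**Definition 3 (Validity at almost all scales).** The pivot is *valid at almost all scales* if, for every $\varepsilon>0$,
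$$N(\varepsilon):=\sup_{P\in\mathcal P}\#\Big\{k\ge0:\max_{n\in\mathcal N_k}d_n(P)>\varepsilon\Big\}<\infty .$$

This implies $d_n(P)\to0$ at every $P$, and it is implied by $\sup_Pd_n(P)\to0$. To study it, write $S_n=M_n+B_n$, where
$$B_n=\frac1{\sqrt n}\sum_{t\le n}\frac{r_t}{\hat\sigma_t},\qquad r_t=E_tY_t-\beta=R(\theta;\hat\theta_t,\ell_t)+\ell_t(E_t\psi_t-\theta). \tag{2}$$

**Lemma 1 (Martingale approximation).** Under Assumption 1, for every $T>1$ and every sequence $P_m\in\mathcal P$, the process $(M_{\lfloor mu\rfloor})_{1\le u\le T}$ converges weakly under $P_m$ to $(W_u/\sqrt u)_{1\le u\le T}$. Moreover, there are $\kappa_n\to0$ such that $d_n(P)\le\kappa_n+2(E|B_n|)^{1/2}$ for all $P$. (Proof in Appendix A.1.)

**Lemma 2 (Counting scales).** Under Assumption 1, let $\rho_j(P)=\max_{t\in\mathcal N_j}\sqrt t\,E|r_t|$. Suppose that $\rho_j(P)$ is bounded in $(j,P)$ and that $\sup_P\#\{j:\rho_j(P)>\varepsilon\}<\infty$ for every $\varepsilon>0$. Then $S_n$ is valid at almost all scales, and $E|B_n|\to0$ at every $P$. (Proof in Appendix A.2.)

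### 2.4 Tame Sets and Functions

Fix an o-minimal structure on the real field, and call a set or map *tame* if it is definable in that structure. A field is tame if its graph is. The reader may take "tame" to mean semialgebraic, that is, described by finitely many polynomial equations and inequalities. Larger structures also contain the exponential function. We use three facts from van den Dries (1998, Chapters 1, 3, 6 and 7).

- **(T1)** A set defined from tame sets by a first-order formula is tame.
- **(T2)** A tame family of nonempty sets has a tame selection.
- **(T3)** If $f(p,s)$ is tame, there is an $N$ with the following property. For every $p$, removing finitely many points from $(0,\infty)$ leaves at most $N$ open intervals, on each of which $f(p,\cdot)$ is $C^1$ and monotone.

We also use Theorem 5.8 of Davis, Drusvyatskiy, Kakade and Lee (2020).

- **(T4)** The Clarke subdifferential of a tame, locally Lipschitz function on $\mathbb R^d$ is a path derivative.

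This subdifferential is tame by (T1). Path derivatives obey the chain rule, since Lipschitz maps preserve absolute continuity. Hence automatic differentiation of a composition of such functions also yields a tame path derivative (Bolte and Pauwels, 2021).

## 3 Equivalence Between Neyman Orthogonality and Wald Inference

We first pass from differentiability along paths to uniform orthogonality, and from there to inference. We then close the circle of implications and draw its consequences.

### 3.1 Differentiability along Paths Implies Uniform Orthogonality

**Theorem 1 (Uniform integral bound).** Let $\Theta\subset\mathbb R^d$, $g$ and $D$ be tame, and let $D$ be a path derivative of $g$. Then
$$\mathcal I:=\sup_{\theta\in\Theta}\int_0^\infty\frac{\omega_\theta(s)}{s^2}\,ds<\infty . \tag{3}$$
The bound is uniform over any tame family of such triples with a common $L$. Furthermore, (3) implies uniform orthogonality.

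*Proof.* By (T1), the map $(\theta,s)\mapsto\omega_\theta(s)$ is tame. By (T2), there are tame maps $y=y(\theta,s)\in\Theta$ and $\ell=\ell(\theta,s)\in D(y)$ with
$$|y-\theta|\le s,\qquad |R(\theta;y,\ell)|\ge\tfrac12\,\omega_\theta(s). \tag{4}$$
Fix $\theta$ and set
$$v(s)=\frac{y(\theta,s)-\theta}{s},\qquad q(s)=\frac{g(y(\theta,s))-g(\theta)}{s}.$$
Then $|v|\le1$, $|q|\le L$, and $R(\theta;y,\ell)=s(q-\ell v)$.

By (T3), apart from finitely many points, $(0,\infty)$ splits into at most $N$ intervals on which $q$ and all coordinates of $v$ are $C^1$ and monotone. The number $N$ does not depend on $\theta$. On each interval, $y=\theta+sv$ is a $C^1$ curve in $\Theta$. Since $D$ is a path derivative, for almost every $s$,
$$q+sq'=\frac{d}{ds}g(y)=\ell(v+sv').$$
Rearranging gives
$$\frac{R(\theta;y,\ell)}{s^2}=\ell v'-q'. \tag{5}$$
On each interval, monotonicity gives $\int|q'|\le2L$ and $\int|v'|\le2d$. By (4) and (5), $\mathcal I\le4NL(d+1)$. For a tame family, include its parameter together with $\theta$ when applying (T2) and (T3).

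For the last claim, monotonicity of $\omega_\theta$ gives $\omega_\theta(a)/(2a)\le\int_a^{2a}\omega_\theta(s)s^{-2}ds$. If $K$ lies in the ball of radius $\lambda$, taking $a=\lambda2^{-j}$ yields
$$\sum_{j\ge0}2^j\omega_\theta(2^{-j};K)\le2\lambda\mathcal I .$$
At most $2\lambda\mathcal I/\varepsilon$ terms can exceed $\varepsilon$. $\square$

Identity (5) explains the result. The bias can be large relative to the pilot error only while the direction $v$ or the secant slope $q$ is changing. Tameness bounds their total change, wherever the truth lies. Convexity gives a similar budget in infinite dimensions.

**Proposition 1 (Convex, smooth and composite targets).** The pair $(g,D)$ is uniformly orthogonal in each of the following cases.

1. The function $g$ is convex and Lipschitz on $\mathbb B$, and $D$ is its subdifferential.
2. The set $\Theta$ is convex, and $D=\{g'\}$ for a uniformly continuous Fréchet derivative $g'$.
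3. We have $g=g_0(g_1,\dots,g_p)$, where each $(g_i,D_i)$ is uniformly orthogonal and the domain of $g_0$ contains the range of $(g_1,\dots,g_p)$. The set $D(y)$ consists of the sums $\sum_ia_i\ell_i$ with $a\in D_0(g_1(y),\dots,g_p(y))$ and $\ell_i\in D_i(y)$.

*Proof.* For case 1, put $q_s(h)=\{g(\theta+sh)-g(\theta)\}/s$. This is nondecreasing in $s$, is $L$-Lipschitz in $h$, and satisfies $|q_s(h)|\le L\|h\|$. For $\ell\in D(\theta+sh)$, the subgradient inequality at the points $\theta$ and $\theta+2sh$ gives
$$q_s(h)\le\ell h\le2q_{2s}(h)-q_s(h).$$
Hence $|R(\theta;\theta+sh,\ell)|\le2s\{q_{2s}(h)-q_s(h)\}$.

Take a finite $\varepsilon/(8L)$-net of $K$. If $\omega_\theta(s;K)>\varepsilon s$, then $q_{2s}(h)-q_s(h)>\varepsilon/4$ at some point $h$ of the net. For each $h$, these nonnegative differences telescope over $s=2^{-j}$ to at most $2L\|h\|$. So each point of the net accounts for at most $8L\|h\|/\varepsilon$ values of $j$, whatever $\theta$ is.

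Case 2 follows from the mean value theorem.

For case 3, write $G=(g_1,\dots,g_p)$, and let $R_i$ be the remainder of $g_i$. Then
$$R\big(\theta;y,\textstyle\sum_ia_i\ell_i\big)=R_0(G(\theta);G(y),a)+\sum_ia_iR_i(\theta;y,\ell_i).$$
The $a_i$ are bounded. If $y\in\theta+sK$, then $|G(y)-G(\theta)|$ is at most a fixed multiple of $s$. Each term therefore exceeds a given multiple of $s$ at boundedly many $s=2^{-j}$. $\square$

**Remark 2 (The size of the budget).** In the convex case, $|R(\theta;\theta+sh,\ell)|/s^2=\partial_sq_s(h)$ for almost every $s$. Its integral is exactly $q_\infty(h)-q_{0+}(h)$. For the maximum of $d$ coordinates and a standard normal direction $h$, the expected integral is at most $\sqrt{2\log d}$.

### 3.2 Uniform Orthogonality Implies Valid Wald Inference

**Theorem 2 (Validity at almost all scales).** Suppose that $(g,D)$ is uniformly orthogonal and Assumption 1 holds. Then $S_n$ is valid at almost all scales. In particular, $S_n$ converges in law to $N(0,1)$ at every $P\in\mathcal P$.

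Suppose further that, at a given $P$:

- $\sup_{\ell\in D(y)}\|\ell-\ell_0\|\to0$ as $y\to\theta$, for some $\ell_0$;
- $E\|\psi_t-\psi(Z_t;\eta_P)\|^2\to0$;
- $\sigma^2:=\operatorname{Var}\{\ell_0\psi(Z;\eta_P)\}>\sigma_0^2$.

Then $\hat\beta_n$ is asymptotically linear with influence function $\ell_0\{\psi(Z;\eta_P)-\theta\}$.

*Proof.* Fix $\varepsilon>0$. By tightness and the Cauchy–Schwarz inequality, there is a compact $K$ with $E[\|H_t\|1\{H_t\notin K\}]\le\varepsilon$ for all $t$ and $P$. The closed, convex, symmetric hull of a compact set is compact, so we may take $K$ convex and symmetric.

If $t\in\mathcal N_j$ and $H_t\in K$, then $\hat\theta_t\in\theta+2^{-j}K$. By (1) and (2),
$$\rho_j(P)\le2^{j+1}\omega_\theta(2^{-j};K)+2L\varepsilon+L\sup_{t\ge4^j}\delta_t .$$
By uniform orthogonality, this exceeds $(2+3L)\varepsilon$ for boundedly many $j$, uniformly in $P$. Also $\rho_j(P)\le2L\sqrt C+L\sup_t\delta_t$. Lemma 2 gives the first claim.

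Under the further conditions, $\ell_t\to\ell_0$ and $\hat v_t\to\sigma^2$ in probability. Hence $\hat\sigma_t\to\sigma$ and $\hat\sigma_t^2-\hat v_t\to0$ in probability, and all these quantities are bounded. It follows that
$$\frac{Y_t-E_tY_t}{\hat\sigma_t}-\frac{\ell_0\{\psi(Z_t;\eta_P)-\theta\}}{\sigma}$$
is a martingale difference tending to zero in $L_2$. Its normalized sum therefore tends to zero in $L_2$. Finally, $B_n\to0$ in probability by Lemma 2, and $\sqrt n\,\hat s_n\to\sigma$ in probability. $\square$

At smooth points above the variance floor, the estimator thus agrees to first order with the usual delta-method estimator. It is efficient there whenever that estimator is.

### 3.3 The Equivalence

**Theorem 3 (Equivalence for tame targets).** Let $\Theta\subset\mathbb R^d$, the Lipschitz function $g$, and the derivative field $D$ be tame. The following are equivalent.

- **(a)** $D$ is a path derivative of $g$.
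- **(b)** $(g,D)$ is Neyman orthogonal.
- **(c)** The uniform bound (3) holds.
- **(d)** In every model, and for all inputs satisfying Assumption 1, $S_n$ converges in law to $N(0,1)$ at every $P$.
- **(e)** In every model, and for all inputs satisfying Assumption 1, $S_n$ is valid at almost all scales.

If $g$ is tame and Lipschitz on $\mathbb R^d$, all five statements hold for its Clarke subdifferential.

*Proof.* Theorem 1 gives (a)$\Rightarrow$(c). Theorems 1 and 2 give (c)$\Rightarrow$(e), and (e)$\Rightarrow$(d) is immediate.

**(d)$\Rightarrow$(b).** Suppose that (b) fails at $\theta$. Choose $y(s)$ and $\ell(s)$ as in (4), a choice that does not use (a). By (T3), the bounded functions $\ell(s)$ and $R(\theta;y(s),\ell(s))/s$ have limits $\ell_0$ and $r$ as $s\downarrow0$. By (4), $r\ne0$.

Take the model consisting of the normal law with mean $\theta$ and identity covariance. Use
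$$\psi_t=Z_t,\qquad\hat\theta_t=y(t^{-1/2}),\qquad\ell_t=\ell(t^{-1/2}),\qquad\hat v_t=|\ell_t|^2 .$$
Assumption 1 holds and $M_n$ is exactly standard normal. However, $B_n\to2r/\max(|\ell_0|,\sigma_0)\ne0$, so (d) fails.

**(b)$\Rightarrow$(a).** Let $x$ be an absolutely continuous curve in $\Theta$. Both $x$ and $g\circ x$ are differentiable almost everywhere. Let $F$ be the set of $u$ at which both are differentiable but $(g\circ x)'(u)\ne\ell(u)x'(u)$ for some $\ell(u)\in D(x(u))$.

If $F$ is uncountable, the graph $\{(u,\ell(u)):u\in F\}$ has a non-isolated point. So there are $u\in F$ and $u_i\in F\setminus\{u\}$ with $u_i\to u$ and $\ell(u_i)\to\ell(u)$. Orthogonality at $x(u)$ gives
$$g(x(u_i))-g(x(u))-\ell(u_i)\{x(u_i)-x(u)\}=o(|u_i-u|).$$
Dividing by $u_i-u$ contradicts $u\in F$. Hence $F$ has measure zero.

The last statement follows from (T4). $\square$

### 3.4 Uniformly Exact Confidence Sequences

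Definition 3 allows some bad scales. We now show that their effect vanishes when one asks for simultaneous coverage over a long window, as in distribution-uniform anytime-valid inference (Waudby-Smith, Kennedy and Ramdas, 2023).

**Assumption 2 (Sub-exponential pilot).** There are nonnegative variables $U_t$ and $e_t$ with $\|H_t\|\le U_t+e_t$, $Ee^{U_t/C}\le2$ and $Ee_t\le\delta_t$, for all $t$ and $P$.

Let $z_J$ be the $1-\alpha$ quantile of $\Gamma_J=\sup_{1\le u\le4^J}|W_u|/\sqrt u$. This is the critical value one would use to monitor a normal mean.

**Theorem 4 (Uniform exactness over long windows).** Let $\mathbb B=\mathbb R^d$ and $\alpha\in(0,1)$. Suppose that (3) and Assumptions 1 and 2 hold. Then
$$\lim_{J\to\infty}\limsup_{m\to\infty}\sup_{P\in\mathcal P}\Big|P\big(|\hat\beta_n-\beta(P)|\le z_J\hat s_n\text{ for all }m\le n<4^Jm\big)-(1-\alpha)\Big|=0 .$$

*Proof.* Put $a_J=\sqrt{2\log J}$. The Darling–Erdős theorem for Brownian motion says that $a_J\Gamma_J$, suitably centered, has a Gumbel limit, and that $\Gamma_J/a_J\to1$ in probability (Darling and Erdős, 1956; Csörgő and Horváth, 1997). Thus $z_J/a_J\to1$ and
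$$\Pr(\Gamma_J\le z_J\pm2a_J^{-2})\to1-\alpha. \tag{6}$$
Call an event *negligible* if its probability vanishes in the iterated limit of the theorem. Split the window into blocks $Q_i=[m4^i,m4^{i+1})$, for $0\le i<J$. For a sequence $(f_t)$, write
$$[f]_i=\sigma_0^{-1}(m4^i)^{-1/2}\sum_{t<m4^{i+1}}f_t .$$
Then $|B_n|\le[\,|r|\,]_i$ on $Q_i$, and $[t^{-1/2}]_i\le4/\sigma_0$.

**Good blocks.** Let $\Lambda=4C\log J$. By (1) and (2), $|r_t|\le\omega_\theta(\Lambda/\sqrt t)+x_t$, where
$$x_t=2Lt^{-1/2}\|H_t\|1\{\|H_t\|>\Lambda\}+L\|E_t\psi_t-\theta\| .$$
Since $\|H_t\|1\{\|H_t\|>\Lambda\}\le2U_t1\{U_t>\Lambda/2\}+2e_t$, Assumption 2 gives
$$\sqrt t\,Ex_t\le O(J^{-2}\log J)+5L\delta_t .$$
By Markov's inequality, the event $\sum_i[x]_i>a_J^{-2}$ is negligible.

The numbers $b_i=[\omega_\theta(\Lambda/\sqrt t)]_i$ are not random. Summing a geometric series in $i$, and then comparing a decreasing sum with an integral, gives
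$$\sum_ib_i\le\frac4{\sigma_0}\sum_{t\ge1}\frac{\omega_\theta(\Lambda/\sqrt t)}{\sqrt t}\le\frac{8\Lambda}{\sigma_0}\int_0^\infty\frac{\omega_\theta(s)}{s^2}\,ds\le\frac{8\Lambda\mathcal I}{\sigma_0}.$$
Call block $i$ *bad* if $b_i>a_J^{-2}$. There are $O(\log^2J)$ bad blocks, uniformly in $P$ and $m$. Outside a negligible event, $|S_n-M_n|\le2a_J^{-2}$ on all other blocks.

**Bad blocks.** We also have $|r_t|\le2L(U_t+e_t)/\sqrt t+L\|E_t\psi_t-\theta\|$. So on any block,
$$\max_{n\in Q_i}|B_n|\le(8L/\sigma_0)V_i+X_i .$$
Here $V_i$ is a combination of the $U_t$ with nonnegative weights of total at most one, and $\sup_PEX_i\to0$ as $m\to\infty$. Jensen's inequality gives $Ee^{V_i/C}\le2$. Hence, for a constant $c>0$,
$$\limsup_m\sup_PP\Big(\max_{n\in Q_i}|B_n|>z_J/2\Big)\le2e^{-cz_J}.$$
By Lemma 1 and the maximal inequality for Brownian motion,
$$\limsup_m\sup_PP\Big(\max_{n\in Q_i}|M_n|>z_J/4\Big)\le2e^{-z_J^2/128}.$$
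Both bounds are $o(1/\log^2J)$. A union bound shows that, outside a negligible event, $|M_n|$ and $|S_n|$ are at most $3z_J/4$ on all bad blocks.

**Conclusion.** Up to negligible events, with maxima taken over the window,
$$\{\max|M_n|\le z_J-2a_J^{-2}\}\subset\{\max|S_n|\le z_J\}\subset\{\max|M_n|\le z_J+2a_J^{-2}\}.$$
For fixed $J$, Lemma 1 shows that $\max|M_n|$ converges in law to $\Gamma_J$ along every sequence $P_m$. The result follows from (6). $\square$

### 3.5 Singular Hypotheses and Discontinuous Parameters

Likelihood ratio and Wald statistics can have nonstandard limits at singular points of a hypothesis (Drton, 2009; Sturma, Drton and Leung, 2024). Orthogonality avoids this, because the distance to a tame set is always a tame Lipschitz function.

Let $(\Theta_b)_{b\in\mathbb R}$ be a tame family of subsets of $\mathbb R^d$, and consider those $b$ for which $\Theta_b$ is nonempty. For example, $\Theta_b$ may be the level set of any tame parameter, continuous or not. It may also be the set of $\theta$ whose identified set contains $b$.

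Put $g_b(y)=\operatorname{dist}(y,\Theta_b)$. If $g_b(y)=0$, let $D_b(y)=\{0\}$. Otherwise let $D_b(y)$ consist of the vectors $(y-p)/|y-p|$, where $p$ is a nearest point to $y$ in the closure of $\Theta_b$. Form $Y_t$ and $\hat\sigma_t$ from $(g_b,D_b)$, and set
$$T_n(b)=n^{-1/2}\sum_{t\le n}Y_t/\hat\sigma_t .$$

**Corollary 1 (A normal test for every tame hypothesis).** Suppose that Assumption 1 holds with $\Theta=\mathbb R^d$, uniformly in $b$.

1. The statistic $T_n(b)$ is valid at almost all scales, uniformly over pairs $(P,b)$ with $\theta(P)\in\Theta_b$.
2. For any fixed $z$, $P(T_n(b)>z)\to1$ as $\sqrt n\operatorname{dist}(\theta(P),\Theta_b)\to\infty$, uniformly in $n$, $P$ and $b$.

*Proof.* The family $(g_b,D_b)$ is tame by (T1), and $L=1$. Let $x$ be a curve, and let $u$ be a point where $x$ and $g_b\circ x$ are differentiable. If $g_b(x(u))=0$, then $u$ is a minimum of $g_b\circ x$, so the derivative vanishes. Otherwise, for each nearest point $p$, the function $|x(\cdot)-p|$ touches $g_b\circ x$ from above at $u$, so their derivatives agree. Thus $D_b$ is a path derivative.

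Theorem 1 bounds $\mathcal I$ uniformly in $b$, and the proof of Theorem 2 is then uniform over pairs $(P,b)$. Under the null hypothesis $T_n(b)=S_n$, which proves the first claim.

In general, $T_n(b)\ge S_n+\sqrt n\,g_b(\theta)/\bar\sigma$. By (1), (2) and Assumption 1, $E|S_n|$ is uniformly bounded. Markov's inequality gives the second claim. $\square$

The set $\{b:T_n(b)\le\Phi^{-1}(1-\alpha)\}$ therefore has limiting coverage exactly $1-\alpha$ at every distribution. At interior points of $\Theta_b$, exactness comes from the auxiliary noise. On a finite sample space, the corollary covers the instrumental-variable functionals of Graham and Rotnitzky (2026), which are semialgebraic in the cell probabilities.

### 3.6 What Cannot Be Improved

The next result applies to all estimators. Its first part is a case of the theorem of Hirano and Porter (2012). Its second part shows that some structure beyond Lipschitz continuity is needed, even for pointwise validity.

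**Proposition 2 (Two impossibility results).** Let $Z_t\sim N(\theta,1)$ with $\theta\in[-1,1]$. Consider arbitrary, possibly randomized, statistics $T_n$ and $\hat s_n>0$, and put $S_n=\{T_n-g(\theta)\}/\hat s_n$.

1. For $g(\theta)=|\theta|$, one cannot have both $\sup_\theta d_n(\theta)\to0$ and $\sqrt n\,\hat s_n=O_P(1)$ uniformly in $\theta$.
2. There is a Lipschitz $g$ for which one cannot have both $d_n(\theta)\to0$ and $\sqrt n\,\hat s_n=O_P(1)$ at every fixed $\theta$.

(Proof in Appendix B.1.)

Appendix C verifies the assumptions for functions of several treatment means and for distances between distributions. It also treats the value of an optimal treatment rule without a margin condition.

## 4 Discussion

For tame Lipschitz targets, the counterpart of Neyman orthogonality is differentiability almost everywhere along each path. This weaker property suffices for normal inference at every distribution. It also limits the failure of that inference to a number of scales that is bounded over the model.

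The results have limits. They do not say which scales are bad for the distribution at hand, and Proposition 2 shows that some must be. The constant in Theorem 1 depends on the complexity of the description of $(g,D)$ and may be large. The argument of $g$ must be estimable at the root-$n$ rate, although the nuisance inside its score need not be. When the kink acts on a slowly estimated regression, we obtain only the averaged result in Appendix C.3. Finally, at a kink the estimator depends on the order of the observations, and we make no claim that its variance is optimal there.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

The variables $X_t=(Y_t-E_tY_t)/\hat\sigma_t$ are martingale differences with uniformly bounded fourth moments. They satisfy
$$E_tX_t^2=1+\frac{\operatorname{Var}_t(\ell_t\psi_t)-\hat v_t}{\hat\sigma_t^2},\qquad E|E_tX_t^2-1|\le\frac{\delta_t}{\sigma_0^2}.$$
Along any sequence $P_m$, we therefore have $m^{-1}\sum_{t\le mu}E_tX_t^2\to u$ in probability, and Lindeberg's condition holds. These are the hypotheses of the functional central limit theorem for martingale arrays (Billingsley, 1999, Theorem 18.2). It gives $m^{-1/2}\sum_{t\le mu}X_t\Rightarrow W_u$ as processes, which proves the first claim.

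Since the sequence was arbitrary and $\Phi$ is continuous,
$$\kappa_n:=\sup_P\sup_x|P(M_n\le x)-\Phi(x)|\to0 .$$
For any $a>0$, we have $d_n(P)\le\kappa_n+a+E|B_n|/a$. Optimizing over $a$ gives the second claim. $\square$

### A.2 Proof of Lemma 2

The set $\mathcal N_j$ has $3\cdot4^j$ elements. So for $n\in\mathcal N_k$,
$$E|B_n|\le\frac3{\sigma_0}\sum_{j\le k}2^{j-k}\rho_j(P).$$
At each $P$ we have $\rho_j(P)\to0$, so $E|B_n|\to0$.

Let $\bar\rho$ bound all the $\rho_j(P)$. Given $\varepsilon$, let $F_P=\{j:\rho_j(P)>\varepsilon\}$, and let $N'$ bound its size. Then
$$\sum_{j\le k}2^{j-k}\rho_j(P)\le2\varepsilon+\bar\rho\sum_{j\in F_P,\ j\le k}2^{j-k}.$$
The last term sums over $k$ to at most $2\bar\rho N'$. It therefore exceeds $\varepsilon$ for at most $2\bar\rho N'/\varepsilon$ values of $k$. At all other scales, Lemma 1 gives $d_n(P)\le\kappa_n+6\sqrt{\varepsilon/\sigma_0}$. Also, $\kappa_n>\varepsilon$ at only finitely many scales, which do not depend on $P$. Since $\varepsilon$ was arbitrary, Definition 3 holds. $\square$

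Both proofs use Assumption 1 only through two facts. The conditional fourth central moments of $Y_t$ are bounded, and $\hat v_t$ estimates the conditional variance of its noiseless part as in condition 3.

## B Limits of Wald Inference and of Resampling

### B.1 Proof of Proposition 2

For $\lambda\ge1$, put $\varepsilon_\lambda=(300\lambda)^{-2}$. Call $\theta$ *$(\lambda,n)$-accurate* if
$$P_\theta(|S_n|\le1)\ge\tfrac12,\qquad P_\theta(\sqrt n\,\hat s_n\le\lambda)\ge\tfrac34,\qquad|E_\theta\Phi(S_n)-\tfrac12|\le\varepsilon_\lambda .$$

**A three-point obstruction.** Suppose that
$$g(x-r)=g(x+r)=g(x)+r,\qquad \gamma:=r\sqrt n\in\Big[\frac1{160\lambda},\frac1{80\lambda}\Big]. \tag{7}$$
We claim that $x-r$, $x$ and $x+r$ cannot all be $(\lambda,n)$-accurate. Suppose that they are, and define
$$F(\theta)=E_\theta\Phi\Big(\frac{T_n-g(x)-r}{\hat s_n}\Big).$$
Differentiating the Gaussian likelihood twice gives $|F''|\le nE|\xi^2-1|\le n$, where $\xi$ is standard normal. Since $F(x\pm r)\ge\frac12-\varepsilon_\lambda$,
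$$F(x)\ge\tfrac12-\varepsilon_\lambda-\gamma^2/2 .$$

Under $P_x$, with probability at least $1/4$, both $|S_n|\le1$ and $r/\hat s_n\ge\gamma/\lambda$. The normal density exceeds $1/20$ on $[-2,1]$. Therefore
$$F(x)=E_x\Phi(S_n-r/\hat s_n)\le\tfrac12+\varepsilon_\lambda-\frac{\gamma}{80\lambda}.$$
Together these bounds give $2\varepsilon_\lambda\ge\gamma/(80\lambda)-\gamma^2/2\ge(160\lambda)^{-2}$, which is false.

**Part 1.** Under the stated conditions, there is a $\lambda$ such that every $\theta$ is $(\lambda,n)$-accurate for all large $n$. This contradicts the obstruction with $x=0$.

**Part 2.** Let $\mathcal C$ be the compact set of sums $\sum_{j\ge1}a_j8^{-j}$ with $a_j\in\{-1,0,1\}$. On $\mathcal C$, define
$$g\Big(\sum_ja_j8^{-j}\Big)=\sum_j|a_j|8^{-j}.$$
Two points whose digits first differ at position $j$ are at least $\frac57 8^{-j}$ apart. Their values of $g$ differ by at most $\frac87 8^{-j}$. So $g$ is well defined and Lipschitz on $\mathcal C$. Extend it to a Lipschitz function on $\mathbb R$.

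Suppose that the two conditions hold at every $\theta$. For integers $\lambda,n_0\ge1$, consider the set of $\theta\in\mathcal C$ that are $(\lambda,n)$-accurate for all $n\ge n_0$. These countably many sets cover $\mathcal C$. They are closed, because the first probability in the definition is upper semicontinuous in $\theta$ and the other two quantities are continuous.

By Baire's theorem, one of these sets contains a nonempty relatively open subset of $\mathcal C$. It then contains all points with a certain initial string of digits. Varying a single later digit $a_j$ gives a triple satisfying the equalities in (7), with $r=8^{-j}$. For $j$ large, some $n\ge n_0$ satisfies the condition on $\gamma$. This is a contradiction. $\square$

### B.2 The Numerical Delta Method Has Unboundedly Many Bad Scales

Let $Z_t\sim N(\theta,1)$ and $\beta=|\theta|$. Choose any tuning sequence with $m_n\to\infty$ and $m_n/n\to0$. The numerical delta method, which here coincides with the parametric $m_n$-out-of-$n$ bootstrap, approximates the law of $\sqrt n(|\bar Z_n|-|\theta|)$ by the conditional law of
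$$|\sqrt{m_n}\,\bar Z_n+\xi|-|\sqrt{m_n}\,\bar Z_n|,\qquad\xi\sim N(0,1).$$
If $\sqrt n\,\theta\to\infty$ and $\sqrt{m_n}\,\theta\to0$, the first law tends to that of $\xi$ and the second to that of $|\xi|$. The equal-tailed interval then has limiting coverage $(1-\alpha)/2$.

Fix $J$. Let $\lambda_k$ be the minimum of $n/m_n$ over $4^k\le n<4^{k+J}$, and put $\theta_k=2^{-k}\lambda_k^{1/4}$. Throughout this range,
$$\sqrt n\,\theta_k\ge\lambda_k^{1/4}\to\infty,\qquad\sqrt{m_n}\,\theta_k\le2^J\lambda_k^{-1/4}\to0 .$$
For large $k$, the single distribution $N(\theta_k,1)$ thus has about half the nominal coverage at $J$ consecutive scales. The number $J$ was arbitrary.

## C Examples

In each example, variances are estimated by splitting the past as in Section 2.2.

### C.1 Functions of Several Treatment Means

Let $Z=(X,A,Y)$, with $A\in\{1,\dots,d\}$ and $|Y|\le1$. Write $\mu_a(x)=E[Y\mid X=x,A=a]$, $\pi_a(x)=P(A=a\mid X=x)$ and $\theta_a=E\mu_a(X)$. Take $\Theta=\mathbb R^d$ and use the scores
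$$\psi_a(Z;\hat\eta_t)=\hat\mu_{a,t}(X)+\frac{1\{A=a\}}{\hat\pi_{a,t}(X)}\{Y-\hat\mu_{a,t}(X)\}.$$
Assume that $\pi_a,\hat\pi_{a,t}\ge\pi_{\min}>0$ and $|\hat\mu_{a,t}|\le1$. Assume also that, uniformly over the model,
$$E\big[\|\hat\pi_{a,t}-\pi_a\|_{L_2(P)}^2\,\|\hat\mu_{a,t}-\mu_a\|_{L_2(P)}^2\big]=o(1/t).$$
The scores are bounded. Their conditional bias is $\int(\hat\pi_{a,t}-\pi_a)(\hat\mu_{a,t}-\mu_a)/\hat\pi_{a,t}\,dP_X$, so condition 1 of Assumption 1 holds.

Let $\hat\theta_t$ be the average of the $\psi_u$ with $u\le t/2$, and set $\hat\theta_1=0$. Its error is an average of bounded martingale differences plus an average of biases. After multiplication by $\sqrt t$, the first part is sub-Gaussian by Azuma's inequality and the second tends to zero in $L_2$. Hence Assumptions 1 and 2 hold.

Theorems 2 and 4 now apply to every tame Lipschitz function of $\theta$, with its Clarke subdifferential. Examples are the best mean, the second-best mean, and the range of the means, with arbitrary ties.

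### C.2 Distances Between Distributions

Let $\psi$ be a continuous feature map from a compact metric sample space into a separable Hilbert space. Put $\theta=E\psi(Z)$ and $g(\theta)=\|\theta-\theta_0\|$. This is the maximum mean discrepancy from a reference distribution with embedding $\theta_0$.

The scores are bounded and unbiased. Let the pilot be the sample mean over $u\le t/2$, and let $\Pi_k$ be the projection on the first $k$ elements of an orthonormal basis. Then $E\|H_t\|^2$ is bounded, and $E\|H_t-\Pi_kH_t\|^2$ is at most a constant times $\sup_z\|\psi(z)-\Pi_k\psi(z)\|^2$. This tends to zero by compactness, uniformly in $t$ and $P$, which gives tightness.

Since $g$ is convex, Proposition 1 and Theorem 2 apply over all distributions on the sample space. These include the distributions at distance zero from the reference.

### C.3 The Value of an Optimal Treatment Rule

Take two treatments in the setting of Appendix C.1. Let $\tau=\mu_2-\mu_1$, and now let $\psi_t$ denote the difference of the two scores. For a cost $c\in[-2,2]$, the gain from optimal treatment is
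$$\beta_c=E[(\tau(X)-c)_+].$$
Distributions with $P(\tau(X)=c)>0$ are the exceptional laws of Robins (2004).

Following Luedtke and van der Laan (2016), take $1\{\hat\tau_t(X_t)>c\}(\psi_t-c)$ as the noiseless part of $Y_t$. By the observation at the end of Appendix A.2, Lemmas 1 and 2 apply uniformly in $(P,c)$. Up to a term of uniform order $o(t^{-1/2})$, $E|r_t|$ is at most
$$\mathcal R_t(c)=E\int|\tau(x)-c|\,1\{c\text{ lies between }\tau(x)\text{ and }\hat\tau_t(x)\}\,dP_X(x).$$
We impose no margin condition.

**A root-$n$ effect estimate.** Suppose that $E\{\hat\tau_t(x)-\tau(x)\}^2\le C/t$ for all $x$, $t$ and $P$. Put $\Delta=|\tau(X)-c|$. By Chebyshev's inequality, for $t\in\mathcal N_j$,
$$\sqrt t\,\mathcal R_t(c)\le E\min\{2^{j+1}\Delta,\ C/(2^j\Delta)\},$$
where the minimum is zero if $\Delta=0$. For every value of $\Delta$, the minima sum over $j$ to at most $4\sqrt{2C}$. By Lemma 2, the pivot is valid at almost all scales, uniformly over $(P,c)$ and including the exceptional laws.

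**A slower effect estimate.** Suppose only that $E\|\hat\tau_t-\tau\|_{L_2(P)}^2=o(t^{-1/2})$, uniformly over the model. Integrating over the cost gives
$$\int_{\mathbb R}\mathcal R_t(c)\,dc=\tfrac12E\|\hat\tau_t-\tau\|_{L_2(P)}^2=o(t^{-1/2}).$$
Write $d_n(P,c)$ for the error of the normal approximation at cost $c$. Lemma 1 and the Cauchy–Schwarz inequality then give
$$\sup_{P\in\mathcal P}\int_{-2}^2d_n(P,c)\,dc\to0 .$$
At the usual fourth-root rate, Wald inference is therefore valid outside a set of costs whose Lebesgue measure vanishes uniformly over the model.
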